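# Projection-free accelerated methods with a limited number of ball centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider smooth convex minimization over a closed convex set accessed through a local linear optimization oracle. Given a ball and a linear form, the oracle returns a feasible point that is at least as good as every feasible point of the ball and lies in the ball enlarged by a factor $\rho>1$. Existing methods typically keep the center of the ball fixed or move it at every step. We determine the cost of using at most $m$ centers. Let $\kappa=LD^2/\varepsilon$, where $L$ is the Lipschitz constant of the gradient and $D$ bounds the initial distance to the solution set. Then the order of the number of calls needed for accuracy $\varepsilon$ is
$$\rho^2\sqrt\kappa+(\rho^2-1)\,\kappa/m,$$
up to a logarithmic factor that depends only on $\rho$ and is bounded when $\rho$ stays away from 1. A deterministic method attains this bound with $\mathcal O(\sqrt\kappa)$ gradient evaluations. The lower bound holds for all randomized methods, even when the objective is a known quadratic. We also prove matching bounds for strongly convex objectives.

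## 1 Introduction

Conditional gradient (CondG) methods [8, 14] solve
$$f^*:=\min_{x\in X}f(x)\tag{1}$$
by minimizing linear forms instead of computing projections. Here $X$ is closed and convex, and $f$ is convex with $L$-Lipschitz gradient on $X$. For compact $X$, the sliding scheme of Lan and Zhou [16] reaches accuracy $\varepsilon$ with $\mathcal O(1/\sqrt\varepsilon)$ gradients and $\mathcal O(1/\varepsilon)$ linear minimizations. Gonçalves, Melo and Monteiro [12] obtained the same orders for unbounded $X$ by minimizing over the sets $X\cap B(x^0,R)$. They adapt the radius $R$, but the center $x^0$ never changes.

Another line of work centers the ball at the current iterate [7, 11, 20]. These two designs suggest a question that, to our knowledge, has not been studied: *how does the number of linear minimizations depend on the number of centers?*

We study it for the local oracle of Garber and Hazan [11]. Given a center $c\in X$, a radius $R>0$ and a vector $g$, a *$\rho$-oracle* returns a point $u$ such that
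$$u\in X\cap B(c,\rho R),\qquad \langle g,u\rangle\le\langle g,w\rangle\quad\forall w\in X\cap B(c,R).\tag{2}$$
We take $\rho>1$, because for $\rho=1$ a one-dimensional search over $R$ computes projections from any center (see Lemma 2.1).

The slack in (2) allows cheap implementations. On a polytope, one ordinary linear minimization suffices for a suitable $\rho$ [11]. On any set, one may replace the Euclidean ball by a circumscribed ball of another norm. In such implementations, centers have a cost of their own. The construction of [11] needs a decomposition of the center into vertices. On the semidefinite cone, minimization over a trace-norm ball is an extreme eigenvector computation when the center is the origin, and this simplification is tied to that center.

Our main result answers the question. Let $D$ bound the distance from $x^0$ to the solution set, and suppose that $\kappa:=LD^2/\varepsilon\ge256$. Let $\mathcal N$ be the least number of calls that guarantees accuracy $\varepsilon$ in every dimension with at most $m$ distinct centers. We prove that
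$$\frac{\mathcal C}{621}\le\mathcal N\le\mathcal O(\ell_\rho\,\mathcal C),\qquad \mathcal C:=\rho^2\sqrt\kappa+\frac{(\rho^2-1)\kappa}{m},\qquad \ell_\rho:=\log_2\Big(2+\frac1{\rho^2-1}\Big).\tag{3}$$
For $\rho\ge1.01$, say, the two sides agree up to an absolute constant. There are three consequences.

- For fixed $\rho$, the optimal error after $N$ calls at $m\le N$ centers is $\Theta(LD^2/(mN))$. It passes from the CondG rate at $m=1$ to the accelerated rate at $m=N$.
- With one center, the orders obtained in [12] remain attainable under the weaker oracle (2). The order $1/\varepsilon$ is then optimal for every fixed $\rho>1$.
- With unlimited centers and $\rho\ge1.01$, the complexity is $\Theta(\rho^2\sqrt\kappa)$. Thus acceleration takes the square root of $\kappa$, but it cannot take the square root of $\rho^2$.

For $\mu$-strongly convex $f$, the method of [11] uses $\mathcal O(\rho^2(L/\mu)\log(1/\varepsilon))$ calls and moves the center at each of them. We show that $\mathcal O(\log(1/\varepsilon))$ centers suffice for this number of calls. With more centers, $\mathcal O(\rho^2\sqrt{L/\mu}\log(1/\varepsilon))$ calls suffice. For $\rho^2\ge5$, both counts are optimal for the task of reducing the distance to the solution.

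We now describe the closest earlier work. With unlimited centers, accelerated upper bounds with extra logarithmic factors can be obtained by combining [11] with Catalyst [17]; see [5] for the analogous observation about away steps. Accelerated results are also available for the exact oracle with known $f^*$ [21] and under complementarity conditions [9]. These works do not address a budget of centers. The ball oracle of [3] minimizes $f$ itself over a ball, which is a different operation. Lower bounds are known for global linear oracles [13, 14, 15, 19] and for weak proximal oracles [10]. We know of no earlier lower bound that gives the joint dependence on $\rho$ and $\kappa$ for (2), even without a restriction on the centers.

Our method combines the contracting proximal steps of Doikov and Nesterov [6] with sliding [16] and with the accumulated linear models used in [12]. The hard instance is a chain of simplices, which merges the simplex example of [14, 15] with the chain of [18]. Hiding a chain by a random rotation is standard [22], and feasibility is used to confine a method's iterates in [1]. Our lower bounds concern the worst $\rho$-oracle in high dimension. Particular oracles may permit better rates, and so may a fixed dimension [2].

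Section 2 fixes the model and shows how to approximate a projection from a single center. Section 3 presents the method, and Section 4 proves the lower bound. Section 5 treats strongly convex objectives. Two technical proofs are given in the appendices.

## 2 Notation and background materials

Let $\mathbb E$ be a finite-dimensional Euclidean space, and let $B(c,R)$ be the closed ball with center $c$ and radius $R$. We assume that (1) has a solution and that $x^0\in X$ is given. We write $x^*$ for the solution nearest to $x^0$, and set
$$d_0:=\|x^0-x^*\|,\qquad \gamma:=\rho^2-1>0.$$
From now on, the constants in $\mathcal O(\cdot)$ are absolute. With $l_f(x,y):=f(y)+\langle\nabla f(y),x-y\rangle$, we have
$$l_f(x,y)\le f(x)\le l_f(x,y)+\tfrac L2\|x-y\|^2\qquad\forall x,y\in X.\tag{4}$$

For a function $\Phi$, let $\Phi^*:=\min_X\Phi$. An *$\eta$-minimizer* of $\Phi$ is a point $q\in X$ with $\Phi(q)\le\Phi^*+\eta$. If $\Phi$ is 1-strongly convex, $p$ is its minimizer over $X$ and $q$ is an $\eta$-minimizer, then
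$$\Phi(u)-\Phi^*\ge\tfrac12\|u-p\|^2\ge\tfrac14\|u-q\|^2-\eta\qquad\forall u\in X.\tag{5}$$
The second inequality uses $\|q-p\|^2\le2\eta$, which follows from the first.

### 2.1 The oracle model

A point satisfying (2) is called a *valid answer* to the query $(c,R,g)$. A query with $c\notin X$ receives an error message. A method is given $x^0$, the numerical parameters and access to $f$. It learns about $X$ only through the oracle, and it must work with every $\rho$-oracle.

In the lower bounds, the method may know $f$ completely. Its queries and output may be arbitrary measurable functions of its data, the earlier answers and a random seed.

The following lemma shows that the oracle can handle a quadratic penalty around its center.

**Lemma 2.1.** *Let $c\in X$, $R>0$, $g\in\mathbb E$ and $Q(u):=\langle g,u\rangle+\|u-c\|^2$. With $\mathcal O(\ell_\rho)$ calls, all centered at $c$, one can compute $u\in X$ such that*
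$$Q(u)\le Q(w)+7\gamma R^2\qquad\forall w\in X\cap B(c,R).$$

If $\gamma\ge1/6$, the single query $(c,R,g)$ suffices, because $\rho^2\le7\gamma$. The remaining case is proved in Appendix A.

### 2.2 Conditional gradient method with a fixed center

The next procedure minimizes a quadratic $\Phi$ with Hessian $\beta I$, where $1\le\beta\le2$. Its cost is governed by the distance from the center to the minimizer, which need not be known.

**Procedure 2.2.**

**Step 0** Let $\Phi$, $c\in X$, $\eta>0$ and $T\ge1$ be given. Set $R=\sqrt{32T\eta}$.

**Step 1** Set $z^0=c$ and $\bar t=\lceil28\gamma R^2/\eta\rceil$. For $t=1,\dots,\bar t$, set $\alpha=2/(t+1)$, compute $u^t$ by Lemma 2.1 with
$$g=\frac{2}{\beta\alpha}\nabla\Phi\big((1-\alpha)z^{t-1}+\alpha c\big),$$
and set $z^t=(1-\alpha)z^{t-1}+\alpha u^t$.

**Step 2** If $\|z^{\bar t}-c\|\le R/2$, output $z^{\bar t}$. Otherwise, double $R$ and go to Step 1.

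**end**

**Proposition 2.3.** *Let $p$ minimize $\Phi$ over $X$. Procedure 2.2 outputs an $\eta$-minimizer of $\Phi$ after*
$$\mathcal O\left(\ell_\rho\Big(\gamma+\frac1T\Big)\Big(T+\frac{\|p-c\|^2}{\eta}\Big)\right)$$
*calls, all centered at $c$.*

*Proof.* The function $u\mapsto\Phi((1-\alpha)z^{t-1}+\alpha u)$ equals $\frac{\beta\alpha^2}{2}Q(u)$ plus a constant. Fix $w\in X\cap B(c,R)$ and let $h_t:=\Phi(z^t)-\Phi(w)$. Lemma 2.1 and convexity give $h_t\le(1-\alpha)h_{t-1}+7\alpha^2\gamma R^2$, and hence
$$t(t+1)h_t\le(t-1)t\,h_{t-1}+28\gamma R^2.$$
Summing over $t$ shows that $z:=z^{\bar t}$ satisfies
$$\Phi(z)\le\Phi(w)+\eta\qquad\forall w\in X\cap B(c,R).\tag{6}$$

Suppose that the procedure stops while $p\notin B(c,R)$. Choose $w$ on the segment $[z,p]$ with $\|w-c\|=R$. Since $\Phi$ is nonincreasing from $z$ to $p$, the point $w$ minimizes $\Phi$ on $[z,w]$. Thus $\Phi(z)-\Phi(w)\ge\frac12\|z-w\|^2\ge R^2/8>\eta$, contradicting (6). Therefore $p\in B(c,R)$ at termination, and (6) shows that the output is an $\eta$-minimizer.

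If $R\ge4\|p-c\|$, then (5) and (6) give $\|z-p\|\le\sqrt{2\eta}\le R/4$, so the procedure stops. The squares of the radii used therefore sum to $\mathcal O(T\eta+\|p-c\|^2)$. The bound follows because $\bar t\le(28\gamma+1/T)R^2/\eta$ for each radius. □

## 3 Recentered projection-free accelerated method

The method has $m$ outer iterations. Each one uses a single center to compute $T$ approximate projections. The main point of the analysis is that the squared distances from these projections to their centers are $\mathcal O(D^2/m)$ on average.

**Recentered projection-free accelerated (RPFA) method**

**Step 0** Let $x^0\in X$, $D>0$ and integers $m,T\ge1$ be given. Define
$$\eta=\frac{D^2}{2mT},\quad A_k=\frac{k^2T^2}{64L},\quad a_k=A_k-A_{k-1},\quad S_j=\frac{j^2}{T^2},\quad s_j=S_j-S_{j-1}.$$
Set $y^0=x^0$, $\Psi_0=\frac12\|\cdot-x^0\|^2$ and $k=1$.

**Step 1** Set $\Phi_0=\Psi=\Psi_{k-1}$ and $q^0=w^0=x^{k-1}$, and define
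$$Y(u):=\frac{A_{k-1}y^{k-1}+a_ku}{A_k},\qquad G(u):=2A_kf(Y(u))-2A_{k-1}f(y^{k-1}),\qquad H:=G+\Psi.$$

**Step 2** For $j=1,\dots,T$, set
$$\tilde w^j=\frac{S_{j-1}w^{j-1}+s_jq^{j-1}}{S_j},\qquad \Phi_j=\Phi_{j-1}+s_j\big[l_G(\cdot,\tilde w^j)+\Psi\big].$$
Obtain $q^j$ from Procedure 2.2 with input $(\Phi_j,x^{k-1},\eta,T)$, and set
$$w^j=\frac{S_{j-1}w^{j-1}+s_jq^j}{S_j}.$$

**Step 3** Let $w$ minimize $H$ over $\{w^1,\dots,w^T\}$. Set $y^k=Y(w)$, $x^k=q^T$ and $\Psi_k=\Phi_T/2$. If $k=m$, output $y^m$. Otherwise, increase $k$ by one and go to Step 1.

**end**

Three observations will be used below. First, since $S_T=1$, induction shows that $\Psi_k$ has Hessian $I$ and $\Phi_j$ has Hessian $(1+S_j)I$. Hence Procedure 2.2 applies. Second, all iterates lie in $X$, and $x^k$ is an $\eta$-minimizer of $\Psi_k$. Thus $q^j$ is an $\eta$-minimizer of $\Phi_j$ for every $j\ge0$. Third, $G$ is convex, and its gradient is Lipschitz on $X$ with constant $2La_k^2/A_k\le T^2/8$.

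The next two lemmas concern a fixed outer iteration $k$.

**Lemma 3.1.** *For $0\le j\le T$, we have $\Phi_j\le\Psi+S_jH$ on $X$, and*
$$\Phi_j^*\ge\Psi^*+S_jH(w^j)-2j\eta.\tag{7}$$

*Proof.* The first claim follows from $l_G\le G$. Inequality (7) is an equality for $j=0$. Assume it for $j-1$, and let $h:=l_G(\cdot,\tilde w^j)+\Psi$, which is a convex minorant of $H$. By (5),
$$\begin{aligned}\Phi_j^*&\ge\Phi_{j-1}(q^j)+s_jh(q^j)-\eta\\&\ge\Phi_{j-1}^*+\tfrac14\|q^j-q^{j-1}\|^2+s_jh(q^j)-2\eta\\&\ge\Psi^*+S_jh(w^j)+\tfrac14\|q^j-q^{j-1}\|^2-2j\eta.\end{aligned}$$
We have $q^j-q^{j-1}=(S_j/s_j)(w^j-\tilde w^j)$ and $s_j^2/S_j\le4/T^2$. The quadratic term is therefore at least $S_j\frac{T^2}{16}\|w^j-\tilde w^j\|^2$. Applying (4) to $G$, with constant $T^2/8$, gives (7). □

**Lemma 3.2.** *Let $\Delta_k:=\Psi(w)-\Psi^*\ge0$, with $w$ as in Step 3, and let $p^j$ minimize $\Phi_j$ over $X$. Then:*

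a) $\Psi_k\le\Psi_{k-1}+a_kf$ *on* $X$;

b) $\Psi_k^*-A_kf(y^k)\ge\Psi_{k-1}^*-A_{k-1}f(y^{k-1})+\frac12\Delta_k-T\eta$;

c) $\|p^j-x^{k-1}\|^2\le12\Delta_k+16T\eta$ *for* $1\le j\le T$.

*Proof.* Lemma 3.1 gives $2\Psi_k\le2\Psi+G$, and convexity gives $G\le2a_kf$. This proves (a). By (7) and the choice of $w$,
$$2\Psi_k^*\ge\Psi^*+H(w)-2T\eta=2\Psi^*+\Delta_k+G(w)-2T\eta,$$
which is (b).

For (c), combine (5), both claims of Lemma 3.1 and $H(w)\le H(w^j)$ to obtain
$$\tfrac12\|w-p^j\|^2\le\Phi_j(w)-\Phi_j^*\le\Delta_k+2T\eta.$$
Inequality (5) for $\Psi$ also gives $\|w-x^{k-1}\|^2\le4(\Delta_k+\eta)$. Now use $\|p^j-x^{k-1}\|^2\le2\|w-p^j\|^2+2\|w-x^{k-1}\|^2$. □

**Theorem 3.3.** *If $D\ge d_0$, the RPFA method outputs $y^m\in X$ with*
$$f(y^m)-f^*\le\frac{64LD^2}{(mT)^2}.$$
*It uses at most $m$ centers, $mT$ gradients, $\mathcal O(mT)$ function values and $\mathcal O(\ell_\rho(mT+\gamma mT^2))$ oracle calls.*

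*Proof.* Sum statements (a) and (b) of Lemma 3.2 over $k$, and use $\Psi_0^*=0$. This gives
$$A_mf(y^m)+\tfrac12\sum_{k=1}^m\Delta_k-mT\eta\le\Psi_m^*\le\Psi_m(x^*)\le A_mf^*+\tfrac12d_0^2.$$
Hence $A_m(f(y^m)-f^*)+\frac12\sum_k\Delta_k\le D^2$. This proves the error bound, and it also shows that $\sum_k\Delta_k/\eta\le4mT$.

By Lemma 3.2(c), the quantities $T+\|p^j-x^{k-1}\|^2/\eta$, summed over all $j$ and $k$, total at most
$$T\sum_{k=1}^m\Big(17T+\frac{12\Delta_k}{\eta}\Big)\le65mT^2.$$
Proposition 2.3 now bounds the number of calls. The other counts follow from the description of the method. □

**Corollary 3.4.** *Let $D\ge d_0$, $\kappa\ge1$ and $m\ge1$. An $\varepsilon$-minimizer of $f$ can be computed with at most $m$ centers, $\mathcal O(\sqrt\kappa)$ gradients and $\mathcal O(\ell_\rho\mathcal C)$ calls, where $\mathcal C$ is as in (3).*

*Proof.* Let $K=\lceil8\sqrt\kappa\rceil$. Apply Theorem 3.3 with $m'=\min\{m,K\}$ outer iterations and $T=\lceil K/m'\rceil$. Then $K\le m'T\le2K$ and $m'T^2\le4K+4K^2/m$. □

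**Remark 3.5.** As in [12], a bound on $d_0$ is not needed to generate an $\varepsilon$-minimizer. Fix $\bar T\in\{1,2,\dots,\infty\}$. For $i=0,1,\dots$, run the method from $x^0$ with
$$D=2^i\sqrt{\varepsilon/L},\qquad T=\min\{\bar T,2^{i+3}\},\qquad m=\lceil2^{i+3}/T\rceil.$$
Abandon any run that exceeds the call bound of Theorem 3.3, and keep the best output. The first run with $D\ge d_0$ succeeds. With $K=1+d_0\sqrt{L/\varepsilon}$, summing geometric series gives totals of $\mathcal O(K)$ gradients, $1+\mathcal O(K/\bar T)$ centers and $\mathcal O(\ell_\rho K(1+\gamma\min\{\bar T,K\}))$ calls up to that run.

## 4 A matching lower bound

The hard set is a chain of simplices with $n$ vertices each. The oracle will reveal its vertices in order, by transferring the weight of all hidden vertices to the next one. We will show that the slack in (2) permits this transfer if $n$ is of order $\rho^2$, and that it permits it for every $n$ if the center lies in the hull of the earlier simplices. Each vertex is thickened to a ball in auxiliary directions, so that the transfer does not increase the linear form even for randomized queries.

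### 4.1 The construction

Let $\mathbb E=\mathbb E_1\oplus\mathbb E_2$ be an orthogonal sum, and write $x=x_{(1)}+x_{(2)}$ accordingly. The objective is
$$f(x)=\frac\mu2\|x_{(1)}\|^2+\frac L2\|x_{(2)}\|^2,\tag{8}$$
with $\mu=0$ until Section 5.

Fix positive integers $n,\bar M,P$, and set $J=n\bar M$ and $k(j)=\lceil j/n\rceil$. Let $\mathbb E_1$ and $\mathbb E_2$ both have dimension $J(P+1)+2$. Draw two independent, uniformly distributed orthonormal families:

- in $\mathbb E_1$, vectors $v_1,\dots,v_{\bar M}$ and $JP$ auxiliary vectors;
- in $\mathbb E_2$, vectors $e_0,\dots,e_J$ and $JP$ auxiliary vectors.

Split the auxiliary vectors into $J$ groups, each containing $P$ vectors from each space. Let $U_j$ be the span of group $j$. Given $\xi,\sigma,\delta>0$, define $z_0=\sigma e_0/\sqrt n$, $Z_0=\{z_0\}$ and, for $1\le j\le J$,
$$z_j=v_1+\dots+v_{k(j)-1}+\xi v_{k(j)}+\sigma e_j,\qquad Z_j=z_j+\big(U_j\cap B(0,\delta/j)\big).$$
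Finally, set
$$X_j=\operatorname{conv}(Z_0\cup\dots\cup Z_j),\qquad X=X_J,\qquad x^0=z_0.$$

Let $\mathcal F_j$ be the list formed by $v_1,\dots,v_{k(j)}$, by $e_0,\dots,e_j$ and by the first $j$ auxiliary groups. Let $V_j$ be its span. The list $\mathcal F_j$ determines $X_j$. Taking inner products with $e_i$ for $i>j$ shows that $X\cap V_j=X_j$.

We use three settings of the parameters, all of which satisfy $\sigma^2\le n$:

- **(S1)** $\xi=1$, $\sigma^2=\delta^2=\gamma/4$ and $n=\lceil\gamma/4\rceil$;
- **(S2)** $\xi=1$, $\sigma^2=\delta^2=\gamma/4$ and any $n\ge\gamma/4$;
- **(S3)** $\xi=\sigma=1/2$, $\delta^2=\gamma/2$ and $n=1$.

We say that $g$ *prefers* the index $j$ if $\min_{Z_j}\langle g,\cdot\rangle\le\min_{Z_i}\langle g,\cdot\rangle$ for every $i>j$.

**Lemma 4.1.** *Let $1\le j\le J$, let $g$ prefer $j$, and let $c\in X_{j-1}$. In setting (S2), assume also that $c\in X_{n(k(j)-1)}$. Then, for every $R>0$, the set $X_j$ contains a valid answer to $(c,R,g)$.*

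*Proof.* Let $p$ minimize $\langle g,\cdot\rangle$ over $X\cap B(c,R)$. Write it as a convex combination $p=\sum_i\theta_i\zeta_i$ with $\zeta_i\in Z_i$. Let $\zeta$ minimize $\langle g,\cdot\rangle$ over $Z_j$, and define
$$\tau=\sum_{i\ge j}\theta_i,\qquad u=\sum_{i<j}\theta_i\zeta_i+\tau\zeta\in X_j.$$
Since $g$ prefers $j$, we have $\langle g,u\rangle\le\langle g,p\rangle$. It remains to prove that $\|u-c\|\le\rho R$.

Put $k=k(j)$. Let $\Pi$ be the orthogonal projection onto $V_{j-1}+\mathbb Rv_k$ in settings (S1) and (S2), and onto $V_{j-1}$ in setting (S3). In each case, $\Pi$ fixes $X_{j-1}$ and is constant on $\bigcup_{i\ge j}Z_i$. Therefore
$$\|u-c\|^2=\|\Pi(p-c)\|^2+\tau^2\|\zeta-\Pi\zeta\|^2.\tag{9}$$

In settings (S1) and (S2), we have $\|\zeta-\Pi\zeta\|^2\le\sigma^2+\delta^2=\gamma/2$, so it suffices to show that $\tau^2\le2R^2$. In (S2), we have $\langle v_k,c\rangle=0$, and thus $\tau\le\langle v_k,p-c\rangle\le R$. In (S1), consider
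$$h=v_k-\sigma^{-1}\sum_{i<j,\ k(i)=k}e_i.$$
The form $\langle h,\cdot\rangle$ vanishes on $X_{j-1}$ and equals 1 on $Z_i$ for $i\ge j$. Moreover, $\|h\|^2\le1+(n-1)/\sigma^2\le2$. Hence $\tau=\langle h,p-c\rangle\le\sqrt2R$.

In setting (S3), the vector $h=v_j+e_j$ is orthogonal to $V_{j-1}$, and $\langle h,\cdot\rangle=1$ on $Z_i$ for $i\ge j$. It follows that $\|\Pi(p-c)\|^2+\tau^2/2\le R^2$. Since $\|\zeta-\Pi\zeta\|^2\le\frac12+\delta^2=\rho^2/2$, identity (9) again gives $\|u-c\|\le\rho R$. □

The next lemma is proved in Appendix B.

**Lemma 4.2.** *Fix all parameters except $P$. Let $0\le i\le J$, and let $x,g\in\mathbb E$ be measurable functions of $\mathcal F_i$ and an independent seed. Then:*

a) *almost surely, either $x\in X_i$ or $x\notin X$;*

b) *with probability at least $1-\pi_P$, the vector $g$ prefers every $j>i$. Here $\pi_P$ does not depend on $g$ or $i$, and $\pi_P\to0$ as $P\to\infty$.*

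**Proposition 4.3.** *Consider a randomized method that makes at most $N$ calls at no more than $m$ centers. In settings (S1) and (S3), let $M=\lceil N/n\rceil$. In setting (S2), assume that $n\ge N/m$ and let $M=2m$. Let $\bar M>M$.*

*For $P$ large enough, there are a realization of $X$ and a $\rho$-oracle such that, with probability greater than $1/2$, the output is infeasible or belongs to $X_{nM}$. The oracle's answer is a deterministic function of the query.*

*Proof.* For a query $(c,R,g)$, let $u_j$ be the least-norm minimizer of $\langle g,\cdot\rangle$ over $X_j\cap B(c,\rho R)$, when this set is nonempty. The point $u_j$ depends only on the query and $\mathcal F_j$. It is valid whenever $X_j$ contains a valid answer. For $c\in X$, the oracle returns $u_j$ for the least $j$ such that $u_j$ is valid. Such an index exists because $X_J=X$.

Call a sequence of at most $N$ symbols from $\{\text{error},0,\dots,J\}$ a *script*. Given a script, simulate the method by answering its successive queries with the error message or the point $u_j$, as the script prescribes. Let $i$ be the largest index in the script, with $i=0$ if there is none. The next query or output of this simulation is a function of the seed and $\mathcal F_i$. If it is undefined, take its vectors to be zero.

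Apply Lemma 4.2 to this query or output. The number of scripts does not depend on $P$. Hence, for large $P$, the conclusions of the lemma hold for all scripts simultaneously with probability greater than $1/2$. We argue on this event.

Every initial part of the actual run follows some script. Let $i_t$ be the largest index used in its first $t$ answers, again with the value 0 if there is none. The $t$-th center, if feasible, lies in $X_{i_{t-1}}$, and the $t$-th linear form prefers every $j>i_{t-1}$. In settings (S1) and (S3), Lemma 4.1 gives $i_t\le i_{t-1}+1$. Thus $i_t\le N\le nM$.

In setting (S2), define $j_0=0$ and
$$j_t=\begin{cases}n\lceil j_{t-1}/n\rceil+1,&\text{if the $t$-th center has not been used before},\\ j_{t-1}+1,&\text{otherwise}.\end{cases}$$
Then $j_t\le N+m(n-1)\le nM$. We show by induction that $i_t\le j_t$. There is nothing to prove if the $t$-th center $c$ is infeasible. Otherwise, let $t'\le t$ be the time at which $c$ was first used. Then $c\in X_{i_{t'-1}}$, and
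$$i_{t'-1}\le j_{t'-1}\le n(k(j_{t'})-1)\le n(k(j_t)-1).$$
Since also $j_t>i_{t-1}$, Lemma 4.1 applies with $j=j_t$ and completes the induction.

In every setting, only indices up to $nM$ are used. By Lemma 4.2(a), a feasible output lies in $X_{nM}$. Averaging over the orthonormal families yields the required realization. □

The proposition remains true if the whole construction is multiplied by a positive scalar.

### 4.2 The complexity bound

**Theorem 4.4.** *Let $\rho>1$ and $\kappa=LD^2/\varepsilon\ge256$. Suppose that a randomized method makes at most $N$ calls at no more than $m$ centers. Suppose also that it returns an $\varepsilon$-minimizer with probability at least $1/2$, in every dimension, for every instance with $d_0\le D$ and every $\rho$-oracle. Then*
$$N\ge\max\left\{\frac{\rho^2\sqrt\kappa}{45},\ \frac{(\rho^2-1)\kappa}{576\,m}\right\}.\tag{10}$$

*Proof.* Take any of the three settings, let $M$ be as in Proposition 4.3, and set $\bar M=2M+1$. For a convex combination $x=\sum_j\theta_j\zeta_j$ with $\zeta_j\in Z_j$, we have
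$$\|x_{(2)}\|^2\ge\sigma^2\Big(\frac{\theta_0^2}{n}+\sum_{j\ge1}\theta_j^2\Big),\tag{11}$$
with equality if $\zeta_j=z_j$ for all $j$. The Cauchy–Schwarz inequality and its equality case give
$$\min_{X_{nM}}f=\frac{L\sigma^2}{2n(M+1)},\qquad f^*=\frac{L\sigma^2}{4n(M+1)}.$$

Some solution $\bar x$ lies in the convex hull of the points $z_j$, so $\|\bar x_{(1)}\|^2\le\bar M$. The vector $\bar x_{(2)}$ is the least-norm point of the projection of $X$ onto $\mathbb E_2$, a convex set containing $z_0$. Hence $\|\bar x_{(2)}-z_0\|^2\le\|z_0\|^2\le1$, and $d_0^2\le2(M+1)$.

Multiply the construction by $D/\sqrt{2(M+1)}$. Then $d_0\le D$, and every point of $X_{nM}$ has error at least $LD^2\sigma^2/(8n(M+1)^2)$. By Proposition 4.3, the guarantee of the method requires
$$8n(M+1)^2\ge\sigma^2\kappa.\tag{12}$$

*The first bound.* In setting (S3), inequality (12) reads $32(N+1)^2\ge\kappa$. Since $\kappa\ge256$, we get $N\ge\sqrt\kappa/9$, which proves the first bound when $\gamma<4$. If $\gamma\ge4$, use setting (S1), where $\sigma^2\le n\le2\sigma^2$. Then (12) gives $N/n+2\ge M+1\ge\sqrt\kappa/4$, and so
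$$N\ge\frac{\gamma\sqrt\kappa}{32}\ge\frac{\rho^2\sqrt\kappa}{40}.\tag{13}$$

*The second bound.* Replacing $m$ by $\min\{m,N\}$, we may assume that $m\le N$. If $N/m\ge\gamma/4$, use setting (S2) with $n=\lceil N/m\rceil\le2N/m$. Since $M+1\le3m$, inequality (12) gives $144Nm\ge\gamma\kappa/4$, as required. If $N/m<\gamma/4$, then $\gamma>4$, and (13) gives $Nm>4N^2/\gamma\ge\gamma\kappa/256$. □

Corollary 3.4 and Theorem 4.4 together prove (3).

## 5 Strongly convex objectives

Suppose now that $f$ is $\mu$-strongly convex on $X$, with $0<\mu\le L$. Given $D\ge d_0$ and an integer $\Lambda\ge3$, we seek a point
$$\hat x\in X\quad\text{with}\quad\|\hat x-x^*\|\le2^{-\Lambda}D.\tag{14}$$
The trade-off keeps the form (3), with a new value of $\kappa$.

**Theorem 5.1.** *Set $\kappa:=(L/\mu)\Lambda^2$, so that*
$$\mathcal C=\rho^2\sqrt{\frac L\mu}\,\Lambda+(\rho^2-1)\frac{L\Lambda^2}{\mu m}.$$

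a) *If $m\ge\Lambda$, a point satisfying (14) can be computed with at most $m$ centers, $\mathcal O(\sqrt\kappa)$ gradients and $\mathcal O(\ell_\rho\mathcal C)$ calls. This point also satisfies $f(\hat x)-f^*\le4^{-\Lambda}\mu D^2/2$.*

b) *Let $\rho^2\ge5$, $\kappa\ge256$ and $m\ge1$. Suppose that a randomized method guarantees (14) with probability at least $1/2$, in every dimension, using at most $N$ calls and $m$ centers. Then (10) holds.*

*Proof.* (a) Suppose that the current point is within distance $D'$ of $x^*$. Apply Corollary 3.4 from that point, with accuracy $\mu D'^2/8$ and $\lfloor m/\Lambda\rfloor\ge m/(2\Lambda)$ centers. The parameter $\kappa$ of this run is $8L/\mu$. By strong convexity, its output is within distance $D'/2$ of $x^*$. Repeating this $\Lambda$ times proves (a).

(b) Use the objective (8) in setting (S1) or (S2), with $M$ as in Proposition 4.3. For $x=\sum_j\theta_j\zeta_j\in X$, let $\tau_k=\sum_{k(j)\ge k}\theta_j$. Then $\tau_0=1$, $\tau_{\bar M+1}=0$ and $\tau_k=\langle v_k,x\rangle$ for $1\le k\le\bar M$. Apply the Cauchy–Schwarz inequality to each block of $n$ indices in (11). With $\nu:=\mu n/(L\sigma^2)$, this gives
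$$f(x)\ge\frac{L\sigma^2}{2n}\left[\nu\sum_{k=1}^{\bar M}\tau_k^2+\sum_{k=0}^{\bar M}(\tau_k-\tau_{k+1})^2\right].$$
Equality holds if all $\zeta_j=z_j$ and the weights are constant on each block.

The minimizer of the right-hand side solves $(2+\nu)\tau_k=\tau_{k-1}+\tau_{k+1}$. Define $\omega>0$ by $2\cosh\omega=2+\nu$, so that $\omega^2\le\nu$, and let $q=e^{-\omega}$. The solution is
$$\tau_k^*=\frac{\sinh((\bar M+1-k)\omega)}{\sinh((\bar M+1)\omega)}.$$
This sequence is decreasing, so it is realized with equality by a point of $X$, which must be $x^*$. Moreover, $\tau_k^*\le q^k$, and $\tau_k^*\to q^k$ as $\bar M\to\infty$. Since $\sigma^2\le n$,
$$d_0^2=\sum_{k=1}^{\bar M}(\tau_k^*)^2+\frac{\sigma^2}{n}\Big[(\tau_1^*)^2+\sum_{k=1}^{\bar M}(\tau_k^*-\tau_{k+1}^*)^2\Big]\le\frac{q^2}{1-q^2}+2\le\frac{2}{1-q^2}.$$
For $\bar M$ large enough, every $x\in X_{nM}$ therefore satisfies
$$\|x-x^*\|^2\ge\sum_{k=M+1}^{\bar M}(\tau_k^*)^2\ge\frac{q^{2M+2}}{2(1-q^2)}\ge\frac{q^{2M+2}}4d_0^2.$$

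Scale the construction so that $d_0=D$. By Proposition 4.3, the guarantee (14) requires $q^{M+1}\le2^{1-\Lambda}$. Hence
$$(M+1)^2\nu\ge(\Lambda-1)^2(\ln2)^2\ge\Lambda^2/8,$$
which is (12) for the present $\kappa$. When $\gamma\ge4$, the derivation of (10) from (12) uses only settings (S1) and (S2), so it applies unchanged. □

In particular, let $\rho^2\ge5$ and $\kappa\ge256$. With one center per halving of the distance, the optimal number of calls is $\Theta(\rho^2(L/\mu)\Lambda)$. With unlimited centers it is $\Theta(\rho^2\sqrt{L/\mu}\,\Lambda)$, and attaining this order requires $\Omega(\sqrt{L/\mu}\,\Lambda)$ centers.

## Appendix

### A Proof of Lemma 2.1

We use a ternary search with inexact values; see [4] for a related treatment of noisy convex search. For $s\ge0$, define
$$\psi(s)=\min\{\langle g,w\rangle:w\in X,\ \|w-c\|^2\le s\},\qquad\varphi(s)=\psi(s)+s.$$
The function $\psi$ is convex and nonincreasing. The minimum of $\varphi$ on $[0,R^2]$ equals $\bar Q:=\min_{X\cap B(c,R)}Q$. Let $s^*$ be a point at which it is attained.

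Put $\lambda=\gamma R^2$. For $0<s\le R^2$, let $u_s$ be the answer to $(c,\sqrt s,g)$, and let $\hat\varphi(s)=\langle g,u_s\rangle+s$. Since $\|u_s-c\|^2\le s+\lambda$, we have
$$\varphi(s+\lambda)-\lambda\le\hat\varphi(s)\le\varphi(s),\qquad Q(u_s)\le\varphi(s)+\lambda.\tag{15}$$

Start with the interval $[0,R^2]$. While its length $3h$ exceeds $6\lambda$, query its trisection points $s_1<s_2$. Delete the right third if $\hat\varphi(s_1)\le\hat\varphi(s_2)$, and the left third otherwise. Finally, query the right endpoint and return the answer with the smallest value of $Q$ among all those received. This takes $\mathcal O(\ell_\rho)$ calls. By (15), it suffices to find a queried point $s$ with $\varphi(s)\le\bar Q+6\lambda$.

If $s^*$ is never deleted, the final right endpoint has this property, because $\psi$ is nonincreasing.

If $s^*$ is deleted with a right third, then (15) gives $\varphi(s_1+\lambda)\le\varphi(s_2)+\lambda$. The slope of $\varphi$ between these two points is at least $-\lambda/(h-\lambda)\ge-2\lambda/h$. Since $0\le s^*-s_2\le h$, convexity yields $\varphi(s_2)\le\bar Q+2\lambda$.

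If $s^*$ is deleted with a left third, then $\varphi(s_2+\lambda)\le\varphi(s_1)+\lambda$. The slope between these two points is at most $\lambda/h$. Since $0\le s_1-s^*\le h$, convexity yields $\varphi(s_1)\le\bar Q+\lambda$. □

### B Proof of Lemma 4.2

Condition on $\mathcal F_i$ and the seed, so that $x$ and $g$ are fixed. For $s=1,2$, the remaining vectors in $\mathbb E_s$ form a uniformly distributed orthonormal family in $W_s:=\mathbb E_s\cap V_i^\perp$. The two families are independent, and each spans a proper subspace of its $W_s$.

(a) If $x\in V_i$, use $X\cap V_i=X_i$. Otherwise, $x$ has a nonzero projection onto some $W_s$. Almost surely, this projection lies outside the random proper subspace. Hence $x\notin V_J$, and so $x\notin X$.

(b) A uniform point on a sphere is a normalized Gaussian vector. We may therefore represent the inner products of $g$ with the remaining vectors of $\mathbb E_s$ as independent standard normal variables multiplied by a common random factor $r_s\ge0$. This factor may depend on the normal variables. Let $r=(r_1^2+r_2^2)^{1/2}$ and $\alpha=1/(4J)$.

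Consider the following two events:

- every group of $P$ normal variables associated with one $U_l$ and one $\mathbb E_s$ has Euclidean norm between $(1-\alpha)\sqrt P$ and $(1+\alpha)\sqrt P$;
- every normal variable associated with a vector $v_k$ or $e_l$ has absolute value at most $P^{1/4}$.

There are at most $2J$ conditions of each kind. By the law of large numbers and a union bound, both events hold with a probability that tends to 1 as $P\to\infty$, uniformly in $g$ and $i$. On these events, for every $l>i$, the projection of $g$ onto $U_l$ has norm between $(1-\alpha)r\sqrt P$ and $(1+\alpha)r\sqrt P$.

Now let $i<j<l\le J$. In all three settings, $z_l-z_j$ is a combination of vectors $v_k$, $e_j$ and $e_l$ that do not belong to $\mathcal F_i$. The absolute values of its coefficients sum to at most $J+2\sigma$. Consequently,
$$\begin{aligned}\min_{Z_l}\langle g,\cdot\rangle-\min_{Z_j}\langle g,\cdot\rangle&\ge r\left[\delta\sqrt P\Big(\frac{1-\alpha}{j}-\frac{1+\alpha}{j+1}\Big)-(J+2\sigma)P^{1/4}\right]\\&\ge r\left[\frac{\delta\sqrt P}{2J^2}-(J+2\sigma)P^{1/4}\right].\end{aligned}$$
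The last expression is nonnegative for all sufficiently large $P$. Thus $g$ prefers every $j>i$. □
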